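\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}

\title{Optimal dimension dependence of the position-dependent Random Walk Metropolis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how quickly a Metropolis--Hastings chain with proposal $\N(x,hG(x)^{-1})$ can converge in $d$ dimensions if $G$ may be chosen freely. For constant $G$ the spectral gap is at most $1/d$. We prove that for every log-concave target and every $G$, even one drawn at random given $x$, the gap is at most of order $d^{-1/4}$. This order is attained, by a deterministic $G$ on Gaussian targets and by a randomised $G$ on every well-conditioned product target. A proposal with no drift can therefore scale better than the Metropolis-adjusted Langevin algorithm, although its acceptance probability must vanish for it to do so. Over all well-conditioned targets the best attainable order is $d^{-1/2}$: a rank-one change to the covariance and a random step size always achieve it, and we construct a target on which no choice of $G$ gains more than a factor $\log^2 d$.
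\end{abstract}

\section{Introduction}

The Metropolis--Hastings algorithm \cite{metropolis,hastings} turns a proposal kernel into a Markov chain with a prescribed invariant distribution $\pi(\cdot)$ on $\R^d$. Proposals are commonly ranked by how the cost of exploring $\pi(\cdot)$ grows with $d$. For smooth product targets this cost is of order $d$ for the \emph{Random Walk Metropolis} (RWM) \cite{rgg}, $d^{1/3}$ for the \emph{Metropolis-adjusted Langevin algorithm} (MALA) \cite{rr98} and $d^{1/4}$ for Hamiltonian Monte Carlo \cite{beskos}. The last two methods gain by moving the centre of the proposal away from the current point.

Non-asymptotic versions of this ranking are available for strongly log-concave targets with condition number $\kappa$. A well-tuned RWM has spectral gap at least of order $1/(\kappa d)$ \cite{alpw}. From a warm start MALA mixes in $\kappa\sqrt d$ iterations, up to logarithms of $d$ and the other parameters \cite{chewi,wu}. Its worst-case gap with a fixed step size is at most of order $\log d/(\kappa d)$ \cite{lst}, which a random step size improves to $1/(\kappa\sqrt{d\log(\kappa d)})$ \cite{qin}.

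The \emph{Position-dependent Random Walk Metropolis} (PDRWM) leaves the proposal centred at the current point $x$ and changes only its covariance. Livingstone \cite{livingstone} asked whether this freedom can alter the convergence of the RWM, and showed through examples in one and two dimensions that it can both create and destroy geometric ergodicity. His examples do not say how much can be gained when $d$ is large, or which covariance gains it.

Here we determine the best dependence on $d$ that the approach can offer. No choice of covariance has a spectral gap larger than order $d^{-1/4}$ on any log-concave target. This is attained on Gaussians, and also on well-conditioned products if the covariance may be randomised. When the acceptance probability is bounded away from zero the limit is $d^{-1/2}$, and when the proposal covariance has bounded condition number it is $d^{-1}$. We attain $1/(\kappa\sqrt d)$, without logarithmic loss, on every target with condition number $\kappa$, and show that the exponent $1/2$ is optimal for this class.

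Section \ref{sec:markov} fixes our measures of convergence and Section \ref{sec:pdrwm} describes the samplers. The rate $d^{-1/4}$ is the subject of Section \ref{sec:best}, general well-conditioned targets are treated in Section \ref{sec:general}, and Section \ref{sec:case} gives the hard example. Proofs are in Appendix \ref{app:proofs}. We write $c$ and $C$ for positive universal constants that may change from line to line, $z$ for a standard Gaussian vector, and $\phi$ and $\Phi$ for the standard normal density and distribution function.

The closest earlier work concerns covariances that are stretched along the gradient of $\log\pi(x)$. These were introduced by Mallik \& Jones \cite{mallik}. Ludkin \& Sherlock \cite{hop} showed that their version, the \emph{Hop} kernel, has a positive limiting acceptance rate on smooth i.i.d.\ targets with a variance of $o(d^{-1/2})$ in each direction orthogonal to the gradient. This anticipates the scale used in Section \ref{sec:general}, but neither paper gives a dimension-dependent bound on the gap or the mixing time. To our knowledge the rate $d^{-1/4}$, and limits that hold for all $G$, have not appeared before.

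\section{Markov Chains \& Spectral Gaps}
\label{sec:markov}

Let $P$ be a $\pi$-reversible kernel and $\{X_t\}_{t\ge0}$ the corresponding chain with $X_0\sim\pi(\cdot)$. Its Dirichlet form and \emph{spectral gap} are
\[
\Dir_P(f)=\tfrac12\E\big[(f(X_1)-f(X_0))^2\big],\qquad \Gap(P)=\inf_f\frac{\Dir_P(f)}{\Var_\pi(f)},
\]
where $f$ ranges over the non-constant elements of $L^2(\pi)$. The gap makes geometric ergodicity quantitative. If it is positive then the lazy kernel $(I+P)/2$ is geometrically ergodic \cite{rr97}, and contracts $L^2(\pi)$ distances to equilibrium by the factor $1-\Gap(P)/2$. Ergodic averages of $f$ under $P$ then have asymptotic variance at most $2\Var_\pi(f)/\Gap(P)$ \cite{kv}.

We also use the warm-start mixing time $t_{\rm mix}(M,\varepsilon)$. This is the least $n$ for which $n$ steps of the lazy kernel bring every initial distribution $\mu\le M\pi$ within total variation distance $\varepsilon$ of $\pi(\cdot)$.

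\subsection{Bounding the spectral gap}

Our lower bounds on the gap use two classical results \cite{ls,bl}.

\begin{Theorem}\label{thm:ls}
(Lawler \& Sokal). If $P$ is $\pi$-reversible and $\int_BP(x,B^c)\pi(dx)\ge k\pi(B)$ whenever $\pi(B)\le1/2$, then $\Gap(P)\ge k^2/8$.
\end{Theorem}

\begin{Theorem}\label{thm:bl}
(Bakry \& Ledoux). If $\pi(x)\propto e^{-U(x)}$ with $\nabla^2U\succeq mI$, then the set of points at distance less than $r$ from a Borel set $B$ has probability at least $\Phi(\Phi^{-1}(\pi(B))+r\sqrt m)$.
\end{Theorem}

For upper bounds, suppose that $\pi(\cdot)$ has covariance $\Sigma$. Testing the coordinate functions gives
\begin{equation}\label{eqn:J}
\Gap(P)\le J(P):=\frac{\E|X_1-X_0|^2}{2\tr\Sigma}.
\end{equation}
We will control $J(P)$ through the thin-shell theorem \cite{kl}, in which one may take $C=8$ \cite{ck}.

\begin{Theorem}\label{thm:shell}
(Klartag \& Lehec). If $X$ has a log-concave density on $\R^d$ with mean zero and identity covariance, then $\Var(|X|^2)\le Cd$.
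\end{Theorem}

\section{Position-dependent Random Walk Metropolis}
\label{sec:pdrwm}

Write $A(x)=hG(x)^{-1}$, which can be any measurable field of positive-definite matrices. The PDRWM draws $y$ from the density $q(y|x)$ of $\N(x,A(x))$ and moves there with probability
\[
\alpha(x,y)=1\wedge\frac{\pi(y)q(x|y)}{\pi(x)q(y|x)}.
\]
Four kinds of choice from the literature are relevant here (see also \cite{livingstone}).

\begin{enumerate}
\item \emph{Scalar choices} \cite{stramer,rr09}. $A(x)$ is a multiple of the identity, with the multiple depending on $\pi(x)$ or on $|x|$.
\item \emph{Curvature-based choices}. $G(x)$ is the Hessian of $-\log\pi(x)$ or a Fisher information matrix, following the geometric ideas of \cite{girolami}.
\item \emph{Directional choices} \cite{mallik,hop}. $A(x)$ has one eigenvalue along $\nabla\log\pi(x)$ and another on the orthogonal complement.
\item \emph{Localised mixtures} \cite{thoms}. The covariance is first drawn at random from a list, with weights that depend on $x$.
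\end{enumerate}

To cover the last kind, we call a $\pi$-reversible kernel $P$ a \emph{randomised} PDRWM if there is a probability kernel $\Lambda(x,dA)$ on the positive semi-definite matrices such that
\begin{equation}\label{eqn:class}
P(x,B)\le\int\N(x,A)(B)\,\Lambda(x,dA)\qquad\text{whenever }x\notin B.
\end{equation}
Any acceptance rule that gives reversibility is allowed. Every PDRWM belongs to this class. The class is preserved by invertible affine changes of coordinates, which leave the gap and the mixing time unchanged.

\section{The best possible rate}
\label{sec:best}

Our first result places no regularity conditions on the covariance, and no restriction on how much knowledge of the target goes into it.

\begin{Proposition}\label{prop:limit}
Let $\pi(x)$ be a log-concave density on $\R^d$ and $P$ a randomised PDRWM. Then $\Gap(P)\le\gamma$ and $t_{\rm mix}(2,1/4)\ge c/\gamma$, where we can take
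\begin{enumerate}
\item $\gamma=Cd^{-1/4}$ in all cases;
\item $\gamma=C\alpha_0^{-3}d^{-1/2}$ if $P$ is a PDRWM with $\int\alpha(x,y)q(y|x)dy\ge\alpha_0>0$ for every $x$;
\item $\gamma=K/d$ if every proposal covariance has condition number at most $K$.
\end{enumerate}
\end{Proposition}

The third part shows that scalar choices never improve the order of the RWM. Nor does the Hessian choice when the target has bounded condition number.

The first two parts have a geometric explanation, in the spirit of the analysis of the RWM in \cite{sr}. After standardising, most of the mass lies in the shell $|x|^2=d+O(\sqrt d)$. A centred proposal of squared length $t$ increases $|x|^2$ by $t$ on average, so one expects it to land in the shell with probability about $\sqrt d/t$. This suggests a gap of order $d^{-1/2}$. However, $|y|^2$ is a quadratic function of the proposal noise, and if a turning point of the quadratic lies on the shell then the probability can be as large as $(\sqrt d/t)^{1/2}$. Taking $t$ of order $d$ gives $d^{-1/4}$. This exceptional geometry can be arranged at all typical points simultaneously.

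\begin{Proposition}\label{prop:gauss}
There is a universal $\eta\in(0,1)$ such that for $\pi(\cdot)=\N(\mu,\Sigma)$ on $\R^d$ the PDRWM with
\[
A(x)=(1-\eta d^{-1/2})\Sigma+(x-\mu)(x-\mu)^T
\]
satisfies $\Gap(P)\ge cd^{-1/4}$. The largest gap over all choices of $G$ is therefore of exact order $d^{-1/4}$.
\end{Proposition}

For the standard Gaussian the proposal is $y=sx+\sqrt b\,z$, with $s\sim\N(1,1)$ and $b=1-\eta d^{-1/2}$. It is an autoregressive proposal, as in the Crank--Nicolson samplers of \cite{cotter}, whose coefficient has been randomised to have mean one. Since $|y|^2\approx(1+s^2)d$, it lands in the shell when $|s|$ is of order $d^{-1/4}$, and it is then nearly independent of $x$. The chain thus waits about $d^{1/4}$ iterations and crosses the distribution in a single move. There is no diffusive behaviour of the kind that underlies the $0.234$ rule \cite{rgg}.

The same rate can be reached on many non-Gaussian targets. We use the following standard condition.

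\begin{Assumption}\label{ass:1}
The density is $\pi(x)\propto e^{-U(x)}$, where $U\in C^2(\R^d)$ and $mI\preceq\nabla^2U\preceq LI$ for some $0<m\le L$. We set $\kappa=L/m$.
\end{Assumption}

\begin{Proposition}\label{prop:product}
There is a randomised PDRWM with $\Gap(P)\ge c\lambda d^{-1/4}$ in each of the following cases:
\begin{enumerate}
\item $X\sim\pi(\cdot)$ is Gaussian (possibly degenerate) conditionally on an auxiliary random vector $\Theta$, and $\E[\Var(f(X)|\Theta)]\ge\lambda\Var_\pi(f)$ for all $f\in L^2(\pi)$;
\item Assumption \ref{ass:1} holds, $U(x)=\sum_iU_i(x_i)$ and $\lambda=1/\kappa$.
\end{enumerate}
\end{Proposition}

The inequality in the first case says that the data augmentation chain has gap at least $\lambda$. The second case is the usual product setting of optimal scaling, but needs only two derivatives. For fixed $\kappa$, Propositions \ref{prop:limit} and \ref{prop:product} show that the optimal order is $d^{-1/4}$ for \emph{each} such target.

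\section{Results for well-conditioned targets}
\label{sec:general}

We now drop all structure beyond Assumption \ref{ass:1}. Let $P_h$ be the PDRWM with the directional choice
\begin{equation}\label{eqn:G}
G(x)^{-1}=I+h\nabla U(x)\nabla U(x)^T.
\end{equation}
An iteration needs one evaluation of $U$ and $\nabla U$ and $O(d)$ further operations. For a fixed step size we first assume some smoothness of the Laplacian $\Delta U$.

\begin{Assumption}\label{ass:2}
$U\in C^4(\R^d)$, and for some $\tau\ge1$ we have $|\nabla\Delta U|\le\tau L^{3/2}\sqrt d$ and $\Delta\Delta U\ge-\tau^2L^2d$ everywhere.
\end{Assumption}

For example, $\tau=1$ for Gaussians, and $\tau$ does not depend on $d$ for rotations of i.i.d.\ targets whose potential has bounded third and fourth derivatives.

\begin{Proposition}\label{prop:smooth}
Under Assumptions \ref{ass:1} and \ref{ass:2}, take $h=c_0/(\tau L\sqrt d)$ with $c_0$ a suitable universal constant. Then $P_h$ accepts with probability at least $c$ from every point, and $\Gap(P_h)\ge c/(\tau\kappa\sqrt d)$.
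\end{Proposition}

By the second part of Proposition \ref{prop:limit}, on each such target this dependence on $d$ is optimal among PDRWMs with acceptance probability bounded below.

To see why \eqref{eqn:G} helps, write the proposal as $y=x-ah\nabla U(x)+\sqrt h\,z$ with $a\sim\N(0,1)$. MALA corresponds to $a=1/2$. The value of $a$ drawn here will usually be wrong, but the reverse move is free to use $1-a$, and then the two drifts have the correct sum. The error that remains in the log acceptance ratio is roughly $(a-\frac12)h(|\nabla U|^2-\Delta U)$. Both terms in the last bracket are of order $d$, but they have the same mean under $\pi(\cdot)$ and their difference is of order $\sqrt d$.

Assumption \ref{ass:2} can be removed by using either a warm start or a random step size.

\begin{Proposition}\label{prop:rough}
Under Assumption \ref{ass:1} the following hold.
\begin{enumerate}
\item Let $M\ge1$ and $\varepsilon\in(0,1/2)$. With $h=c/(L\sqrt{d\log(M/\varepsilon)})$, the kernel $P_h$ satisfies
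\[
t_{\rm mix}(M,\varepsilon)\le C\kappa\sqrt d\,\log^{3/2}(M/\varepsilon).
\]
\item Let $P_*$ draw $h$ uniformly from $(0,1/(L\sqrt d))$ at each iteration and apply $P_h$. Then $\Gap(P_*)\ge c/(\kappa\sqrt d)$.
\end{enumerate}
\end{Proposition}

The gap in the second part exceeds the guarantee for the RWM \cite{alpw} by a factor of order $\sqrt d$. Neither part contains the logarithms of $d$ and $\kappa$ present in the corresponding bounds for MALA in \cite{wu,qin}. The idea of letting smaller step sizes handle sets of smaller probability is taken from Qin \cite{qin}. We avoid logarithms by bounding negative moments of the acceptance probability, so that no exceptional set has to be discarded.

\section{A non-product case study}
\label{sec:case}

It remains to ask whether the rate in Proposition \ref{prop:product} holds under Assumption \ref{ass:1} alone. The known hard targets for MALA are Gaussians with a rapidly oscillating perturbation of each coordinate \cite{chewi,lst}. These are products, so Proposition \ref{prop:product} applies to them. We need oscillations that cannot be avoided by restricting a move to a well-chosen subspace, and take
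\begin{equation}\label{eqn:hard}
U(x)=\tfrac12|x|^2-\lambda\chi(x)Z(x),\qquad\lambda=20\sqrt{\log d}.
\end{equation}
Here $Z$ is one realisation of a centred Gaussian field with covariance $\exp(-|x-y|^2/(2\rho^2))$, where $\rho^2=C_1\sqrt d\log d$ for a large universal $C_1$. The smooth cut-off $\chi:\R^d\to[0,1]$ equals one for $|x|\le d$, vanishes for $|x|\ge2d$, and satisfies $\|\nabla^j\chi\|\le Cd^{-j}$ for $j=1,2$.

\begin{Proposition}\label{prop:hard}
For all large $d$ there is a realisation of $Z$ for which \eqref{eqn:hard} satisfies Assumption \ref{ass:1} with $\kappa=3$, and every randomised PDRWM has
\[
\Gap(P)\le\frac{C\log^2d}{\sqrt d},\qquad t_{\rm mix}(2,1/4)\ge\frac{c\sqrt d}{\log^2d}.
\]
\end{Proposition}

This target concentrates where $Z$ is unusually large. A Gaussian proposal that is wide in many directions averages over the field and misses that region. One that is wide in only a few directions cannot produce the turning point described in Section \ref{sec:best}.

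\section{Discussion}

Position dependence changes the order of the Random Walk Metropolis in high dimensions, and we have found by how much. On log-concave targets the gap is limited to $d^{-1}$ by well-conditioned proposals, to $d^{-1/2}$ by a uniformly positive acceptance probability, and to $d^{-1/4}$ by the absence of drift. Each limit is attained. For fixed $\kappa\ge3$, the best gap that a randomised PDRWM can guarantee under Assumption \ref{ass:1} is $d^{-1/2}$, up to a factor $\log^2d$.

There are two lessons for the design of $G$. First, matching local curvature may repair poor conditioning, but a better power of $d$ requires proposals that are very elongated, even for a spherical target. Second, tuning to a fixed acceptance rate is not a safe rule once the shape of the proposal is free, since the optimal chain of Proposition \ref{prop:gauss} rejects almost everything.

These conclusions concern a class of Markov chains, and not the query complexity of sampling by arbitrary methods. The constructions in Section \ref{sec:best} use detailed knowledge of the target and serve mainly to identify the optimal rate, while \eqref{eqn:G} is generally applicable but needs gradients. We have not determined the best gap for a \emph{deterministic} $G$ on a smooth non-Gaussian product, which our results place between $d^{-1/2}$ and $d^{-1/4}$. Nor do we claim that the dependence on $\kappa$ is optimal.

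\appendix
\section{Proofs}
\label{app:proofs}

The labels (G1)--(G6) refer to Appendix \ref{app:gauss}. We start with three tools, each of which is used more than once.

\begin{Lemma}\label{lem:mix}
If $\pi(x)$ is log-concave and $P$ is $\pi$-reversible, then $t_{\rm mix}(2,1/4)\ge c/J(P)$.
\end{Lemma}

\begin{proof}
Some coordinate $f$, scaled to have unit variance, satisfies $\Dir_P(f)\le J(P)$. Since $1-u^n\le n(1-u)$ on $[0,1]$, the stationary lazy chain has $\E(f(X_n)-f(X_0))^2\le nJ(P)$. The law of $f$ is log-concave with unit variance, so its density is at most one \cite[Lemma 5.5]{lv}. Let $B$ be the set on which $f$ is at most its median. Separating the starting points at which $f$ is within $1/20$ of the median gives
\[
\Pb(X_0\in B,X_n\notin B)\le1/20+400nJ(P).
\]
For $n\le1/(8000J(P))$, the chain started from $\pi(\cdot|B)\le2\pi$ therefore gives $B^c$ probability at most $1/5$, whereas $\pi(B^c)=1/2$.
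\end{proof}

Next let $\pi(\cdot)$ have mean $\mu$ and covariance $\Sigma$, and put
\[
R(x)=|x-\mu|^2-\tr\Sigma,\qquad F_x(\xi)=R(x+\xi)-R(x)=2\ip{x-\mu}{\xi}+|\xi|^2.
\]
We write $\E_A$ and $\Pb_A$ when $\xi\sim\N(0,A)$, and $\E[Y;S]$ for $\E[Y\mathbb{I}_S]$.

\begin{Lemma}\label{lem:sym}
Let $P$ be a randomised PDRWM, and let $\psi(x,y)\ge0$ be symmetric and vanish on the diagonal. Then
\[
\E\psi(X_0,X_1)\le2\iint\E_A\big[\psi(x,x+\xi);\ |F_x(\xi)|\le2|R(x)|\big]\Lambda(x,dA)\pi(dx).
\]
\end{Lemma}

\begin{proof}
By reversibility the event $|R(X_1)|\le|R(X_0)|$ carries at least half of the expectation. On this event $|R(X_1)-R(X_0)|\le2|R(X_0)|$. Now apply \eqref{eqn:class}.
\end{proof}

Except in Proposition \ref{prop:hard}, whenever Assumption \ref{ass:1} is used we rescale $x$ by $\sqrt L$, so that $L=1$ and $m=1/\kappa$. This preserves the form of \eqref{eqn:G}, with $Lh$ in place of $h$. The \emph{overlap} of two probability measures is one minus their total variation distance. The next lemma is the standard close-coupling argument (e.g.\ \cite{alpw}), stated without reversibility.

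\begin{Lemma}\label{lem:iso}
Let Assumption \ref{ass:1} hold and $h\le1$. Let $K$ be a Markov kernel such that $K(x,\cdot)$ and $K(x',\cdot)$ have overlap at least $\epsilon$ whenever $|x-x'|\le\sqrt h$. If $\pi(B)=\beta\in(0,1/2]$, then
\[
\int_BK(x,B^c)\pi(dx)+\int_{B^c}K(x,B)\pi(dx)\ge c\epsilon\beta\Big(1\wedge\sqrt{mh\log(1/\beta)}\Big).
\]
If $K$ is also $\pi$-reversible, then $\Gap(K)\ge c\epsilon^2mh$.
\end{Lemma}

\begin{proof}
Let $B_1=\{x\in B:K(x,B^c)<\epsilon/2\}$ and $B_2=\{x\notin B:K(x,B)<\epsilon/2\}$, and let $B_3$ be the rest of the space. The left-hand side is at least $\epsilon\pi(B_3)/2$, which suffices if $\pi(B_1)\le\beta/2$. Otherwise put $u=\Phi^{-1}(\pi(B_1))\le0$. The overlap condition keeps $B_1$ and $B_2$ at distance at least $\sqrt h$, so Theorem \ref{thm:bl} and (G4) give
\[
\pi(B_3)\ge\Phi(u+\sqrt{mh})-\Phi(u)\ge e^{-1/2}\sqrt{mh}\,\phi(u)\ge c\beta\sqrt{mh\log(1/\beta)}.
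\]
The last claim follows from Theorem \ref{thm:ls}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
By \eqref{eqn:J} and Lemma \ref{lem:mix} it is enough to show that $J(P)\le\gamma$ in some affine coordinates. For the first two parts take $\mu=0$ and $\Sigma=I$, so that $\E_\pi|R|\le C\sqrt d$ by Theorem \ref{thm:shell}.

\emph{Part 1.} Fix $x$, $t>0$, $w\ge0$, and $A\ne0$ with eigenvalues $\lambda_i$ and trace $T$. Weighting $\N(0,A)$ by $e^{|\xi|^2/(4T)}$ gives a measure of total mass $\prod_i(1-\lambda_i/(2T))^{-1/2}\le\sqrt2$, proportional to $\N(0,A')$ for some $A'\succeq A$. Since $\E_{A'}F_x=\tr A'\ge T$, (G1) yields
\[
\Pb_A(|\xi|^2>t,\ |F_x|\le w)\le\sqrt2e^{-t/(4T)}\Pb_{A'}(|F_x|\le w)\le Ce^{-t/(4T)}\sqrt{w/T}\le C\sqrt{w/t}.
\]
The final bound does not depend on $A$, and is trivial for $A=0$. Lemma \ref{lem:sym} now gives
\[
\Pb(|X_1-X_0|^2>t)\le Ct^{-1/2}\E_\pi|R|^{1/2}\le Cd^{1/4}t^{-1/2}.
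\]
We integrate this over $t\le8d$, and use the bound $2\Pb(|X_0|^2>t/4)$ for larger $t$. The result is
\[
\E|X_1-X_0|^2\le Cd^{3/4}+8\E(|X_0|^2-2d)_+\le Cd^{3/4}+8\E_\pi|R|,
\]
and hence $J(P)\le Cd^{-1/4}$.

\emph{Part 2.} Let $T(x)=\tr A(x)$. By (G1), a proposal from $x$ has $|F_x|\le c\alpha_0^2T(x)$ with probability at most $\alpha_0/2$. With probability at least $\alpha_0/2$ it is therefore accepted and has $|F_x|>c\alpha_0^2T(x)$. It follows that
\[
c\alpha_0^3\E_\pi T\le\E|R(X_1)-R(X_0)|\le C\sqrt d,
\]
and we conclude from $\E|X_1-X_0|^2\le\E_\pi T$.

\emph{Part 3.} Translate so that $\mu=0$, and put $\xi=X_1-X_0$ and $\theta=\xi/|\xi|$. Stationarity gives $\E[2\ip{X_0}{\xi}+|\xi|^2]=0$. Maximising over $|\xi|$, we find
\[
\E|\xi|^2=\E\big[-4\ip{X_0}{\xi}-|\xi|^2\big]\le4\E\big[\ip{X_0}{\theta}_-^2;\ \xi\ne0\big].
\]
The matrix $\E_A[\theta\theta^T]$ is diagonal in an eigenbasis of $A$, with entries $\E[\lambda_iz_i^2/\sum_j\lambda_jz_j^2]\le K/d$. By symmetry $\E_A\ip{x}{\theta}_-^2\le K|x|^2/(2d)$, so \eqref{eqn:class} gives $\E|\xi|^2\le2K\tr\Sigma/d$.
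\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Take $\mu=0$ and $\Sigma=I$, and put $s_0^2=\eta/\sqrt d$ and $b=1-s_0^2$, with $\eta$ small. Let $Q_s(x,\cdot)=\N(sx,bI)$ have density $q_s$, so that $q=\int\phi(s-1)q_s\,ds$. Let $M_s$ be the Metropolis--Hastings kernel with proposal $Q_s$, and $M$ the average of $M_s$ over $s\in[0,2s_0]$. A minimum of two integrals is at least the integral of the minimum, so
\[
\pi(x)q(y|x)\wedge\pi(y)q(x|y)\ge\phi(1)\int_0^{2s_0}\pi(x)q_s(y|x)\wedge\pi(y)q_s(x|y)\,ds.
\]
Thus $\Dir_P\ge2s_0\phi(1)\Dir_M$. By Theorem \ref{thm:ls} it suffices to prove that
\begin{equation}\label{eqn:flow}
\int_BM(x,B^c)\pi(dx)\ge\pi(B)/8\qquad\text{whenever }\pi(B)\le1/2.
\end{equation}

By (G3), $Q_s$ is reversible for $\nu_s=\N(0,b(1-s^2)^{-1}I)$. Since $|s^2-s_0^2|\le3\eta/\sqrt d$, (G4) gives $\|\nu_s-\pi\|_{TV}\le C\eta$. Write
\[
w(x)=\frac{d\pi}{d\nu_s}(x)\propto\exp\Big(-\frac{s^2-s_0^2}{2b}|x|^2\Big).
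\]
The accepted moves of $M_s$ at stationarity have the measure $(w(x)\wedge w(y))\nu_s(dx)Q_s(x,dy)$.

We first bound the acceptance probability. A proposal $y=sx+\sqrt b\,z$ is rejected with probability at most the positive part of $(s^2-s_0^2)(|y|^2-|x|^2)/(2b)$. With $R=|x|^2-d$ and $\ip{x}{z}=|x|\zeta$, where $\zeta\sim\N(0,1)$,
\[
|y|^2-|x|^2=-(1-s^2)R+(s^2-s_0^2)d+2s\sqrt b\,|x|\zeta+b(|z|^2-d).
\]
From $|x|\le\sqrt d+\sqrt{|R|}$ we have $2s|x||\zeta|\le2s\sqrt d|\zeta|+|R|/2+2s^2\zeta^2$. If $(s^2-s_0^2)R\ge0$, then the term $-(1-s^2)R$ has the favourable sign and absorbs $|R|/2$. In that case the rejection probability from $x$ is at most
\[
\frac{3s_0^2}{2b}\,\E\Big[3s_0^2d+2s\sqrt d|\zeta|+2s^2\zeta^2+\big||z|^2-d\big|\Big]\le C\eta.
\]
For each $x$ the sign condition holds on one of $[0,s_0]$ and $[s_0,2s_0]$. So $M$ accepts with probability at least $1/2-C\eta$ from every point.

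Now put $u=\sqrt w\,\mathbb{I}_B$. Since $w(x)\wedge w(y)\le\sqrt{w(x)w(y)}$, (G3) and the Cauchy--Schwarz inequality bound the mass of accepted moves of $M_s$ from $B$ to $B$ by
\[
\int u\,Q_su\,d\nu_s\le\Big(\int u\,d\nu_s\Big)^2+s\int u^2d\nu_s\le\pi(B)(\nu_s(B)+s).
\]
If $\pi(B)\le1/4$, the left-hand side of \eqref{eqn:flow} is therefore at least $(1/2-1/4-C\sqrt\eta)\pi(B)$. If $1/4<\pi(B)\le1/2$, we instead use $w(x)\wedge w(y)\ge1-|w(x)-1|-|w(y)-1|$ and (G3) to get
\[
\int_BM_s(x,B^c)\pi(dx)\ge(1-s)\nu_s(B)\nu_s(B^c)-C\eta\ge3/16-C\sqrt\eta.
\]
Both cases give \eqref{eqn:flow} once $\eta$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:product}]
\emph{Case 1.} From $x$, draw $\Theta$ from its conditional law given $X=x$. Then apply the chain of Proposition \ref{prop:gauss} for the Gaussian law of $X$ given $\Theta$, within its affine support, staying put if the support is a point. The resulting kernel is $\pi$-reversible and satisfies \eqref{eqn:class}. The support has dimension at most $d$, so conditioning on $\Theta$ gives
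\[
\Dir_P(f)\ge cd^{-1/4}\E[\Var(f(X)|\Theta)]\ge c\lambda d^{-1/4}\Var_\pi(f).
\]

\emph{Case 2.} We modify the Gaussian augmentation of \cite{rgo} so that its conditionals are exactly Gaussian. Suppose first that $d=1$. Given $x$, draw $u\sim\N(x,1)$, and declare the coordinate active with probability
\[
p(x,u)=\exp\big\{U(x)-U(u)-U'(u)(x-u)-\tfrac12(x-u)^2\big\}.
\]
Since $0\le U''\le1$, we have $e^{-(x-u)^2/2}\le p(x,u)\le1$. Set $\Theta=(1,u)$ if the coordinate is active and $\Theta=(0,x)$ otherwise. On the active event the joint density of $(x,u)$ is proportional to $\exp\{-U(u)-U'(u)(x-u)-(x-u)^2\}$. So given $\Theta$, the law of $X$ is either $\N(u-U'(u)/2,1/2)$ or a point mass.

Let $K$ be the kernel that draws $\Theta$ given $X$ and then $X$ given $\Theta$. It is a positive self-adjoint operator on $L^2(\pi)$, with $\Dir_K(f)=\E[\Var(f(X)|\Theta)]$. For $|x-x'|\le1$ the two laws of $\Theta$, and hence $K(x,\cdot)$ and $K(x',\cdot)$, have overlap at least
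\[
(2\pi)^{-1/2}\int e^{-(x-u)^2}\wedge e^{-(x'-u)^2}du\ge c.
\]
Lemma \ref{lem:iso} gives $\Gap(K)\ge cm$. For general $d$ we augment the coordinates independently. Then $K$ is a tensor product of positive operators, so its gap is the smallest of their gaps. Case 1 applies with $\lambda=c/\kappa$.
\end{proof}

We now prepare for Propositions \ref{prop:smooth} and \ref{prop:rough}. Assume that $h\le1/10$, and write $g=\nabla U$ and $H=\nabla^2U$. Reusing notation, let $Q_a(x,\cdot)=\N(x-ahg(x),hI)$ have density $q_a$, so that $P_h$ has proposal density $\int\phi(a)q_a\,da$. For $a\in[0,1]$ put $b=1-a$ and
\[
D_a(x,y)=\log\frac{\pi(x)q_a(y|x)}{\pi(y)q_b(x|y)},\qquad\alpha_a=1\wedge e^{-D_a}.
\]
Pairing the forward coefficient $a$ with the reverse coefficient $b$ gives, as in the proof of Proposition \ref{prop:gauss},
\begin{equation}\label{eqn:pair}
P_h(x,dy)\ge\phi(1)\int_0^1\alpha_a(x,y)Q_a(x,dy)\,da.
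\end{equation}
With $\xi=y-x$, $g=g(x)$ and $g'=g(y)$, expanding the Gaussian densities shows that
\begin{equation}\label{eqn:D}
D_a=\big[U(y)-U(x)-\ip{\xi}{g}\big]-b\ip{\xi}{g'-g}-(a-\tfrac12)h|g|^2+\tfrac12hb^2(|g'|^2-|g|^2).
\end{equation}

The map $x\mapsto x-ahg(x)$ is $1$-Lipschitz. By (G4), $Q_a(x,\cdot)$ and $Q_a(x',\cdot)$ have overlap at least $3/5$ when $|x-x'|\le\sqrt h$. Call an interval $I\subset[0,1]$ of length $1/4$ \emph{good} for $x$ if $Q_a(x,\{y:D_a(x,y)\le16\})\ge7/8$ for all $a\in I$. If $|x-x'|\le\sqrt h$ and the two points share a good interval, then by \eqref{eqn:pair}
\begin{equation}\label{eqn:overlap}
\text{the overlap of }P_h(x,\cdot)\text{ and }P_h(x',\cdot)\text{ is at least }\tfrac14\phi(1)e^{-16}\big(\tfrac35-\tfrac14\big).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Fix $x$ and $a\in[0,1]$, and let $y=\bar x+\sqrt h\,z$ with $\bar x=x-ahg$. Define
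\[
u_s(x)=\E\Delta U(x+\sqrt s\,z),\qquad V(x)=h(|g(x)|^2-u_h(x)),\qquad\Gamma=|g|^2+\tau^2d.
\]
Each $u_s$ takes values in $[0,d]$ and is $\tau\sqrt d$-Lipschitz. The function $\Delta U(x)+\tau^2|x|^2/2$ is subharmonic, so its Gaussian averages increase with the variance. Hence $u_s\le u_h+\tau^2dh/2$ for $s\le h$.

By (G2), $\E U(y)-U(\bar x)=\frac12\int_0^hu_s(\bar x)ds$. Differentiating this in $\bar x$ gives $|\E g'-g(\bar x)|\le h\tau\sqrt d/2$, so $|\E g'-g|\le Ch\sqrt\Gamma$. Also $|u_h(\bar x)-u_h(x)|\le h\Gamma$. Using these bounds, and Gaussian integration by parts in the second line,
\begin{align*}
\E\big[U(y)-U(x)-\ip{\xi}{g}\big]&\le\tfrac12\int_0^hu_s(\bar x)ds+\tfrac12h^2|g|^2\le\tfrac12hu_h(x)+Ch^2\Gamma,\\
\E\ip{\xi}{g'-g}&=hu_h(\bar x)+\ip{\bar x-x}{\E g'-g}\ge hu_h(x)-Ch^2\Gamma,\\
\E\big[|g'|^2-|g|^2\big]&\le2\ip{g}{\E g'-g}+\E|\xi|^2\le Ch\Gamma.
\end{align*}
We substitute into \eqref{eqn:D} and note that $h^2\Gamma\le h|V|+2c_0^2$. This gives
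\[
\E D_a\le-(a-\tfrac12)V+C(h|V|+c_0^2).
\]
Suppose that $V\ge-1$ and $a\in[3/4,1]$, or that $V\le1$ and $a\in[0,1/4]$. Then $-(a-\frac12)V\le3/4-|V|/4$, so $\E D_a\le1-|V|/8$ for small $c_0$.

Next, $\nabla_yD_a=a(g'-g)-bH(y)(\xi-hbg')$ has norm at most $2|\xi|+h|g|$. The Poincar\'e inequality in (G2) gives
\[
\Var D_a\le C(h^2d+h^3|g|^2)\le C(c_0^2+h^2|V|)\le(1+|V|)/8.
\]
By Chebyshev's inequality $\Pb(D_a>16)\le\Var D_a/(15+|V|/8)^2\le1/8$. Thus $[3/4,1]$ is good for $x$ if $V(x)\ge-1$, and $[0,1/4]$ is good if $V(x)\le1$. With \eqref{eqn:pair} this proves the claim about acceptance.

Finally let $|x-x'|\le\sqrt h$. If $V(x)<-1$ then $|g(x)|^2\le d$, and
\[
V(x')\le V(x)+h\big(2\sqrt{dh}+h+\tau\sqrt{dh}\big)\le1.
\]
The same holds with the points exchanged. So either both have $V\ge-1$ or both have $V\le1$, and they share a good interval. Lemma \ref{lem:iso} and \eqref{eqn:overlap} give $\Gap(P_h)\ge cmh$.
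\end{proof}

Without Assumption \ref{ass:2} we control $D_a$ on average instead of pointwise.

\begin{Lemma}\label{lem:moment}
Let $X\sim\pi(\cdot)$ and $Y\sim Q_a(X,\cdot)$ with $a\in[0,1]$. For $1\le p\le c/h$ we have $\E\,\alpha_a(X,Y)^{-p}\le2\exp(Cp^2h^2d)$.
\end{Lemma}

\begin{proof}
\emph{Step 1.} Let $W=|g|^2-\Delta U$, so that $|g|^2\le W+d$. For $|u|\le1/2$ the map $x\mapsto x-ug(x)$ is a diffeomorphism of $\R^d$. Changing variables, and using $\log(1-v)\ge-v-v^2$ for $|v|\le1/2$,
\begin{align*}
1&=\E\exp\big\{U(X)-U(X-ug)+\log\det(I-uH)\big\}\\
&\ge\E\exp\big\{uW-\tfrac12u^2|g|^2-u^2d\big\}\ge\E\exp\big\{(u-\tfrac12u^2)W-\tfrac32u^2d\big\}.
\end{align*}
Hence $\E e^{vW}\le e^{3v^2d}$ for $|v|\le3/8$. For $|r|\le1$ define
\[
S_r(x,z)=|g|^2-\ip{z}{Hz}-r\ip{z}{Hg},
\]
with $g$ and $H$ evaluated at $x$. From now on expectations are over $(x,z)$ with density proportional to $e^{-\mathcal H}$, where $\mathcal H=U(x)+|z|^2/2$. Integrating over $z$ first, by the Cauchy--Schwarz inequality and (G4), we obtain for $|u|\le c$
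\begin{equation}\label{eqn:S}
\E e^{uS_r}\le\E\exp\{uW+u^2|g|^2+Cu^2d\}\le e^{Cu^2d}.
\end{equation}

\emph{Step 2.} The map $\Psi_r(x,z)=(x+rz,\ z-rg(x+rz))$ is a composition of two shears, so it is a volume-preserving bijection. Put $\eta_r=\mathcal H\circ\Psi_r-\mathcal H$. Then $\E[e^{-\eta_r}f\circ\Psi_r]=\E f$ for all $f\ge0$. If $(y,v)=\Psi_r(x,z)$, then $\partial_ry=v+rg(y)$ and $\partial_rv=-g(y)-rH(y)\partial_ry$, from which $\partial_r\eta_r=rS_r\circ\Psi_r$.

We use a bootstrapping argument of the type due to Cruzeiro \cite{cruzeiro}. Let $N=\sup_{|r|\le\sqrt h}\E e^{\eta_r}$. Convexity gives $\eta_r\le r^2|g(x+rz)|^2/2\le h|g(x)|^2+h^2|z|^2$, so $N<\infty$ by Step 1. For $|s|\le\sqrt h$, the variable $\eta_s$ is $s^2/2$ times an average of $S_r\circ\Psi_r$ over $r$ between $0$ and $s$. For $|\theta|\le c/h$, the inequalities of Jensen and Cauchy--Schwarz and \eqref{eqn:S} give
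\[
\E e^{\theta\eta_s}\le\sup_{|r|\le\sqrt h}\big(\E[e^{-\eta_r}e^{\theta s^2S_r\circ\Psi_r}]\big)^{1/2}\big(\E e^{\eta_r}\big)^{1/2}\le e^{C\theta^2h^2d}N^{1/2}.
\]
Taking $\theta=1$ shows that $N\le e^{Ch^2d}$. Consequently
\begin{equation}\label{eqn:eta}
\E e^{\theta\eta_s}\le e^{C\theta^2h^2d}\qquad\text{for }1\le|\theta|\le c/h,\ |s|\le\sqrt h.
\end{equation}

\emph{Step 3.} Let $t=\sqrt h$, $y=x+tz-ahg(x)$ and $z'=z-atg(x)-btg(y)$. By its definition, $D_a(x,y)=\mathcal H(y,z')-\mathcal H(x,z)$. Put $z_1=z-atg(x)$ and $\omega=(x+atz_1,z_1)$. Then $\Psi_{-at}(\omega)=(x,z)$ and $\Psi_{bt}(\omega)=(y,z')$, so $D_a=\eta_{bt}(\omega)-\eta_{-at}(\omega)$. Changing variables from $(x,z)$ to $\omega$ gives
\[
\E e^{pD_a}=\E\exp\{p\eta_{bt}-(p+1)\eta_{-at}\}\le e^{Cp^2h^2d},
\]
by Cauchy--Schwarz and \eqref{eqn:eta}. Finally $\alpha_a^{-p}\le1+e^{pD_a}$.
\end{proof}

Call $f:\R^d\to[0,1]$ a \emph{$\beta$-bump} if $\pi(f>0)=\beta\in(0,1/2]$ and $\pi(f=1)\ge\beta/16$.

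\begin{Lemma}\label{lem:bump}
Let $f$ be a $\beta$-bump, $\ell=\log(1/\beta)$ and $h_\ell=c_1/\sqrt{d(\ell\wedge d)}$, with $c_1$ a small universal constant. If $h\le h_\ell$, then $\Dir_{P_h}(f)\ge c\beta(1\wedge mh\ell)$.
\end{Lemma}

\begin{proof}
Let $K$ satisfy the hypothesis of Lemma \ref{lem:iso} with $\epsilon\ge c$, and let $X\sim\pi(\cdot)$ and $Y\sim K(X,\cdot)$. The sets $\{f>u\}$, $0<u<1$, have probability between $\beta/16$ and $\beta$. Applying Lemma \ref{lem:iso} to them and integrating over $u$ gives
\begin{equation}\label{eqn:L1}
\big(\E|f(Y)-f(X)|\big)^2\ge c\beta^2(1\wedge mh\ell).
\end{equation}
The difference $f(Y)-f(X)$ vanishes off the event $S=\{f(X)>0\}\cup\{f(Y)>0\}$.

Suppose that $\ell\le d$, and take $K=Q_a$ with $a\in[0,1]$. The density $\alpha_a(x,y)\pi(x)q_a(y|x)$ equals $\pi(x)q_a(y|x)\wedge\pi(y)q_b(x|y)$, so both of its marginals are at most $\pi$. Hence $\E[\alpha_a;S]\le2\beta$. Put $p=2\ell>1$ and $\theta=2/(p+1)$. Since $ph\le2c_1$ and $p^2h^2d\le4c_1^2\ell$, H\"older's inequality and Lemma \ref{lem:moment} give
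\[
\E[\alpha_a^{-1};S]\le\E[\alpha_a;S]^{1-\theta}\,\E[\alpha_a^{-p}]^\theta\le(2\beta)^{1-\theta}e^{C\ell\theta}\le C\beta,
\]
where we used $\ell\theta\le1$. By Cauchy--Schwarz and \eqref{eqn:L1}, $\E[\alpha_a(f(Y)-f(X))^2]\ge c\beta(1\wedge mh\ell)$. Integrating over $a$ and using \eqref{eqn:pair} proves the claim.

Suppose instead that $\ell>d$, so that $h\le c_1/d$. Let $a\in[3/4,1]$ and $\xi=\sqrt h\,z-ahg$. In \eqref{eqn:D} we use $\ip{\xi}{g'-g}\ge0$, $|g'|^2\le2|g|^2+2|\xi|^2$ and $|\xi|^2\le2h|z|^2+2h^2|g|^2$, to find
\[
D_a\le\tfrac12|\xi|^2-\tfrac14h|g|^2+\tfrac1{32}h(|g|^2+2|\xi|^2)\le|\xi|^2-\tfrac7{32}h|g|^2\le2h|z|^2.
\]
By Markov's inequality $[3/4,1]$ is good for every $x$. By \eqref{eqn:overlap} we may then take $K=P_h$ in \eqref{eqn:L1}. Now $\Pb(S)\le2\beta$, and Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rough}]
We pass from bumps to general functions by dyadic truncation, as in \cite{bcls}. Suppose that, for some $\delta\ge0$, a reversible kernel satisfies $\Dir(f)\ge\lambda\beta$ for all $\beta$-bumps with $\beta\ge\delta$. We claim that for bounded $f$
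\begin{equation}\label{eqn:wpi}
\Var_\pi(f)\le C\lambda^{-1}\Dir(f)+C\delta\|f\|_\infty^2.
\end{equation}
After subtracting a median and treating the positive and negative parts separately, it suffices to bound $\E_\pi f^2$ when $f\ge0$ and $\pi(f>0)\le1/2$. For $k\in\mathbb Z$ let $\beta_k=\pi(f>2^k)$ and $f_k=(f-2^k)_+\wedge2^k$, and put $T=\sum_k4^k\beta_k<\infty$. Then $\E_\pi f^2\le4T$ and $\sum_k\Dir(f_k)\le\Dir(f)$. With $\mathcal K=\{k:\beta_{k+1}\ge\beta_k/16>0\}$,
\[
T=\sum_k4^{k+1}\beta_{k+1}\le\frac T4+4\sum_{k\in\mathcal K}4^k\beta_k.
\]
For $k\in\mathcal K$ the function $2^{-k}f_k$ is a $\beta_k$-bump, so $4^k\beta_k\le\Dir(f_k)/\lambda$ if $\beta_k\ge\delta$. The other $k\in\mathcal K$ have $2^k<\|f\|_\infty$, and contribute at most $2\delta\|f\|_\infty^2$ to the last sum. This proves \eqref{eqn:wpi}.

\emph{Part 1.} Take $\delta=c(\varepsilon/M)^2$. For a small enough constant in the stated step size, $h\le h_\ell$ for all $\ell\le\log(1/\delta)$. Lemma \ref{lem:bump} then gives \eqref{eqn:wpi} for $P_h$ with $\lambda=cmh$. Let $f_n$ be the density with respect to $\pi(\cdot)$ after $n$ lazy steps, so that $0\le f_n\le M$. The lazy kernel is a positive operator, whence $\Var_\pi(f_{n+1})\le\Var_\pi(f_n)-\Dir_{P_h}(f_n)/2$. Combining this with \eqref{eqn:wpi} and iterating,
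\[
\Var_\pi(f_n)\le(1-cmh)^nM+C\delta M^2.
\]
This is at most $\varepsilon^2$ once $n\ge C(mh)^{-1}\log(M/\varepsilon)$, and the total variation distance is at most $\Var_\pi(f_n)^{1/2}$.

\emph{Part 2.} Let $f$ be any $\beta$-bump. Since $h_\ell\le d^{-1/2}$ and $mh_\ell(\ell\wedge d)\le1$, Lemma \ref{lem:bump} gives
\[
\Dir_{P_*}(f)\ge\sqrt d\int_0^{h_\ell}c\beta mh(\ell\wedge d)\,dh\ge\frac{c\beta m}{\sqrt d}.
\]
So \eqref{eqn:wpi} holds with $\delta=0$ and $\lambda=cm/\sqrt d$. It extends to $L^2(\pi)$ by density.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Throughout, $d$ is large. Let $\nu=\N(0,I)$, and define
\[
\Omega=\{x:|x|\le d,\ Z(x)\ge\lambda/4\},\qquad n(A)=\det(I+2A/\rho^2)^{1/2}.
\]

\emph{Step 1: choice of $Z$.} Let $\psi_v(u)=0\vee(u-v)\wedge1$, and let $\mathcal A$ be the set of pairs $(x,A)$ with $|x|\le d$, $\|A\|\le d^8$ and $n(A)\ge d^{10}$. For the distance $|x-x'|+\|A^{1/2}-A'^{1/2}\|_F$, the set $\mathcal A$ contains a $d^{-5}$-net with at most $\exp(Cd^2\log d)$ points. We choose $Z$ such that
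\begin{enumerate}
\item[(a)] $\|\nabla^jZ(x)\|\le C\rho^{-j}\sqrt{d\log d}$ for $|x|\le2d$ and $j=0,1,2$;
\item[(b)] $\nu(Z\ge\lambda)\ge d^{-201}$;
\item[(c)] $\E_A\psi_{\lambda/4-1}(Z(x+\xi))\le2d^{-3}$ at every point of the net.
\end{enumerate}
By (G5), (a) has probability at least $3/4$. For (b), the mean of $\int\psi_\lambda(Z)d\nu$ is at least $\Phi(-\lambda-1)=d^{-200-o(1)}$, while $n(I)$ grows faster than any power of $d$. So (b) holds with probability tending to one, by (G6). Each quantity in (c) has mean at most $\Phi(1-\lambda/4)\le d^{-3}$, so by (G6) the probability that (c) fails is at most $2\exp(Cd^2\log d-d^4/2)$. A suitable $Z$ therefore exists.

\emph{Step 2: the target.} By (a), $\|\nabla^2(\lambda\chi Z)\|\le C\sqrt d\log d/\rho^2\le1/2$ when $C_1$ is large. So Assumption \ref{ass:1} holds with $m=1/2$ and $L=3/2$. The inequality $\Var_\pi(f)\le2\E_\pi|\nabla f|^2$ \cite{brascamp} gives $\tr\Sigma\le2d$ and $\E_\pi R^2\le16d$. Integration by parts gives $d=\E\ip{X_0-\mu}{\nabla U(X_0)-\nabla U(\mu)}\le\frac32\tr\Sigma$.

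Since $\nu(|x|>d)\le e^{-d^2/4}$ and $e^{\lambda^2}=d^{400}$, properties (a) and (b) give
\[
\int e^{\lambda\chi Z}d\nu\ge d^{198},\qquad\int_{\Omega^c}e^{\lambda\chi Z}d\nu\le d^{100}+1.
\]
In particular $\pi(\Omega^c)\le d^{-2}$. As $\E|X_1-X_0|^4\le Cd^2$, moves with an endpoint outside $\Omega$ contribute at most $C$ to $\E|X_1-X_0|^2$, by Cauchy--Schwarz.

\emph{Step 3: covariances with $n(A)\ge d^{10}$.} Let $x\in\Omega$. The function $\chi\,\psi_{\lambda/4-1}(Z)$ dominates $\mathbb{I}_\Omega$, and is $d$-Lipschitz by (a). If $\|A\|\le d^8$, comparison with the nearest point of the net gives $\Pb_A(x+\xi\in\Omega)\le3d^{-3}$. If $\|A\|>d^8$, projecting on a leading eigenvector gives $\Pb_A(|x+\xi|\le d)\le d^{-3}$. Since $\Omega$ has diameter at most $2d$, in both cases
\[
\E_A[|\xi|^2;\ x+\xi\in\Omega]\le1.
\]

\emph{Step 4: covariances with $n(A)<d^{10}$.} The eigenvalues $a_i$ of $A$ now satisfy $\sum_i1\wedge(a_i/\rho^2)\le2\log n(A)\le20\log d$. Write $\xi=A^{1/2}z$. Let $\Pi$ be the orthogonal projection onto the span of $A^{1/2}(x-\mu)$ and the eigenvectors with $a_i>\rho^2$. Its rank $k$ is at most $1+20\log d$. The remainder $\xi'=A^{1/2}(I-\Pi)z$ satisfies $\ip{x-\mu}{\xi'}=0$ and $\E|\xi'|^2\le20\rho^2\log d$. Viewing $F=F_x(\xi)$ as a function of $z$,
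\[
\ip{\Pi z}{\nabla F}=2\ip{x-\mu+\xi}{\xi-\xi'}=F+|\xi|^2-2\ip{\xi}{\xi'}\ge F+\tfrac12|\xi|^2-2|\xi'|^2.
\]
For $w>0$ let $\bar F=(-w)\vee F\wedge w$. Gaussian integration by parts gives
\[
\E[\ip{\Pi z}{\nabla F};\ |F|\le w]=\E\ip{\Pi z}{\nabla\bar F}=\E[(|\Pi z|^2-k)\bar F]\le w\sqrt{2k}.
\]
The last two displays together show that
\[
\E_A[|\xi|^2;\ |F_x|\le w]\le2w(1+\sqrt{2k})+80\rho^2\log d.
\]

Finally we apply Lemma \ref{lem:sym} with $\psi(x,y)=|x-y|^2\mathbb{I}_\Omega(x)\mathbb{I}_\Omega(y)$. Steps 2--4 give
\[
\E|X_1-X_0|^2\le C+C\sqrt{\log d}\,\E_\pi|R|+C\rho^2\log d\le C\sqrt d\log^2d.
\]
Since $\tr\Sigma\ge2d/3$, the result follows from \eqref{eqn:J} and Lemma \ref{lem:mix}.
\end{proof}

\section{Needed facts about Gaussian vectors and fields}
\label{app:gauss}

Fact (G1) is the quadratic case of the Carbery--Wright inequality \cite[Theorem 8]{cw}. Facts (G2)--(G4) are standard. For the Gaussian Poincar\'e and concentration inequalities and Dudley's entropy bound, see e.g.\ \cite{blm}.

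\begin{itemize}
\item[(G1)] If $\xi$ is Gaussian and $F$ is a polynomial of degree at most two with $\E|F(\xi)|>0$, then $\Pb(|F(\xi)|\le w)\le C(w/\E|F(\xi)|)^{1/2}$.

\item[(G2)] If $f$ is locally Lipschitz with a gradient of polynomial growth, then $\E[zf(z)]=\E\nabla f(z)$ and $\Var f(z)\le\E|\nabla f(z)|^2$. If $f\in C^2$ has a bounded Hessian, then $\E f(x+\sqrt h\,z)-f(x)=\frac12\int_0^h\E\Delta f(x+\sqrt s\,z)ds$.

\item[(G3)] For $0\le s<1$ the kernel $Q(x,\cdot)=\N(sx,bI)$ is reversible for $\nu=\N(0,b(1-s^2)^{-1}I)$, with eigenvalues $1,s,s^2,\dots$ on the Hermite polynomials. Hence $\int u\,Qu\,d\nu\le(\int u\,d\nu)^2+s\Var_\nu(u)$.

\item[(G4)] We have $\|\N(x,hI)-\N(x',hI)\|_{TV}\le2|x-x'|/(5\sqrt h)$, and $\|\N(0,vI)-\N(0,I)\|_{TV}\le C|v-1|\sqrt d$ for $|v-1|\le1/2$. For $u\le0$, $\phi(u)\ge c\Phi(u)\sqrt{\log(1/\Phi(u))}$. If $0\preceq H\preceq I$ and $|u|\le1/4$, then $\E\exp\{u(\tr H-\ip{z}{Hz})\}\le e^{Cu^2d}$.
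\end{itemize}

The field of Section \ref{sec:case} can be written as $Z=\sum_\alpha\zeta_\alpha e_\alpha$, summed over multi-indices, where the $\zeta_\alpha$ are independent $\N(0,1)$ variables and $e_\alpha(x)=e^{-|x|^2/(2\rho^2)}(x/\rho)^\alpha/\sqrt{\alpha!}$. It is smooth and stationary, with spectral measure $\N(0,\rho^{-2}I)$. Take $\rho\ge1$ and $d\ge2$.

\begin{itemize}
\item[(G5)] With probability at least $3/4$, $\sup_{|x|\le2d}\|\nabla^jZ(x)\|\le C\rho^{-j}\sqrt{d\log d}$ for $j=0,1,2$, where the Hessian is measured in operator norm.

To see this, consider the process $\rho^j\partial_u^jZ(x)$ indexed by $|x|\le2d$ and $|u|=1$. From the spectral measure, it has variance at most $3$ and $L^2$ increments at most $C(|x-x'|+|u-u'|)$. Its covering numbers at scale $\epsilon\le1$ are thus at most $(Cd/\epsilon)^{2d}$. Dudley's bound and Markov's inequality give the claim.

\item[(G6)] Let $\psi:\R\to[0,1]$ be $1$-Lipschitz, $\nu=\N(x,A)$ and $Y=\int\psi(Z)d\nu$. Then
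\[
\Pb(|Y-\E Y|>t)\le2\exp\big\{-\tfrac12t^2\det(I+2A/\rho^2)^{1/2}\big\}.
\]
Indeed, adding $v\in\ell^2$ to $\zeta$ changes $Y$ by at most $\int|\sum_\alpha v_\alpha e_\alpha|d\nu=\sum_\alpha v_\alpha\int\sigma e_\alpha\,d\nu$, where $\sigma$ is the sign of the sum. By Cauchy--Schwarz and positivity of the covariance, this is at most
\[
|v|\Big(\iint e^{-|y-y'|^2/(2\rho^2)}\nu(dy)\nu(dy')\Big)^{1/2}=|v|\det(I+2A/\rho^2)^{-1/4}.
\]
The claim is then Gaussian concentration for Lipschitz functions of $\zeta$.
\end{itemize}

\end{document}
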